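# A Short Proof of the SymRaBitQ Accuracy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

SymRaBitQ, the distance primitive of the UBASE search engine, estimates an inner product from two vectors quantized under one random rotation. Its accuracy theorem states that the mean of the estimator is a monotone function of the true inner product, and that the one-bit estimator concentrates around this mean. The published proof combines five external inequalities with high-order spherical moments, and it leaves monotonicity unproved.

We give a short proof of the concentration bound whose only tail estimates are those of Hoeffding and Lévy. The main step replaces the dependent sign bits by independent ones at the cost of a factor of two. The proof improves the constant $6\epsilon_0+4$ to $4\epsilon_0+7$ wherever the bound is nontrivial, and it lowers the required dimension from $400$ to $3$. We also prove strict monotonicity, for one-bit codes in every dimension $D\ge2$ and for all bit widths when $D\ge400$.

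## 1 Introduction

Building a graph index requires many comparisons between stored vectors. RaBitQ [2, 3] compresses only one side of each comparison. Tian et al. [1] introduced SymRaBitQ to compress both sides, so that an index can be built from codes alone. Their Theorem 1 is the accuracy guarantee for this estimator.

The proof in [1, Appendix E] computes more than the theorem needs. It identifies the center of the code-to-code inner product, bounds how far a Gaussian matrix distorts an angle, and locates the mean of the estimator to within $O(1/D)$. The theorem, however, concerns deviations of order $D^{-1/2}$ from the estimator's own mean. Concentration around *some* constant is enough, and we are free to choose the constant that makes the proof easiest.

Our contributions are as follows:

- We prove the concentration bound by a median coupling and one application of Cauchy–Schwarz (§4). Together with the invariance observation in §3, this replaces the entire proof in [1].
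- We prove that the one-bit mean is strictly monotone by counting sign changes along a great circle (§5).
- We extend monotonicity to every bit width for $D\ge400$, the dimension threshold used in [1] (Appendix A). The one-bit results do not depend on this extension.

## 2 Estimator & Challenges

### 2.1 SymRaBitQ Estimator

Fix a dimension $D\ge2$ and a bit width $B\ge1$. The codebook $\mathcal C$ consists of the points of $\{\pm\frac12,\pm\frac32,\dots,\pm\frac{2^B-1}{2}\}^D$, scaled to unit length. For a unit vector $y$, put
$$\gamma(y)=\max_{b\in\mathcal C}\langle b,y\rangle\le1,$$
and let $Q(y)$ be the maximizer, which is unique for almost every $y$. When $B=1$,
$$Q(y)=\operatorname{sign}(y)/\sqrt D,\qquad \gamma(y)=\|y\|_1/\sqrt D\ge D^{-1/2}.$$

**Symmetric estimator.** Let $o,q$ be fixed unit vectors at angle $\theta\in[0,\pi]$, and let $P$ be a uniformly random orthogonal matrix. The code of $o$ is $\bar o=PQ(P^{\mathsf T}o)$, and its self-correlation is $\gamma_o=\langle\bar o,o\rangle$. With the same notation for $q$, the estimator of $\langle o,q\rangle$ is
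$$Z=\frac{\langle\bar o,\bar q\rangle}{\gamma_o\gamma_q}.$$

**Accuracy guarantee.** We prove the theorem in the following form.

**Theorem 1 (SymRaBitQ Estimator).**

*(a) For every $B$ and $D$, the mean $\mathbb EZ$ is a function $m(\theta)$ of the angle alone.*

*(b) If $B=1$, or if $B$ is arbitrary and $D\ge400$, then $\mathbb EZ$ is strictly increasing in $\langle o,q\rangle$.*

*(c) If $B=1$, $D\ge3$ and $\epsilon_0>0$, then*
$$\mathbb P\left\{|Z-\mathbb EZ|>\frac{4\epsilon_0+7}{\gamma_o\gamma_q\sqrt{D-2}}\right\}\le8e^{-\epsilon_0^2/2}.\tag{1}$$
*In particular, $|Z-\mathbb EZ|=O(D^{-1/2})$ at every fixed confidence level.*

**Remark 1 (Relation to the original bound).** The bound in [1] is Eq. (1) with $6\epsilon_0+4$ in the numerator. It follows from ours: $4\epsilon_0+7\le6\epsilon_0+4$ for $\epsilon_0\ge3/2$, and for smaller $\epsilon_0$ the right side exceeds $1$.

**Remark 2 (Scope of monotonicity).** The monotonicity claim in [1] specifies neither $B$ nor $D$. The accompanying proof is written for $B=1$, takes $D\ge400$, and does not establish that claim. Part (b) needs only one of these two restrictions. We do not prove monotonicity when both $B\ge2$ and $D<400$.

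### 2.2 Challenges

Two features of $Z$ prevent a direct use of standard tail bounds.

- **Dependent bits.** The numerator averages $D$ sign agreements, which are dependent because the columns of $P$ are orthogonal.
- **A random denominator.** The numerator and the self-correlations share the same $P$, so $\mathbb EZ$ need not be the ratio of their means.

**Cost of the existing proof.** Table 1 lists the tools used at each step.

| Step | Proof in [1] | This paper |
|---|---|---|
| Numerator | DKW–Massart inequality, Gaussian singular-value bounds, angle distortion via polar decomposition | Hoeffding's inequality and a median |
| Self-correlations | Concentration on the sphere | The same |
| Centering at $\mathbb EZ$ | Spherical moments up to degree 12, the even-function Poincaré inequality for three functions, a covariance inequality for random bases | Simplex moments up to degree 4 and Cauchy–Schwarz |

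*Table 1. Ingredients of the two concentration proofs.*

## 3 Proof Overview

**Great-circle model.** Write $q=o\cos\theta+o'\sin\theta$ with a unit vector $o'\perp o$. Then $x=P^{\mathsf T}o$ and $v=P^{\mathsf T}o'$ form a uniformly random orthonormal pair. Define
$$y_\phi=x\cos\phi+v\sin\phi,\qquad N_\phi=\langle Q(y_0),Q(y_\phi)\rangle,\qquad w_\phi=1/\gamma(y_\phi).$$
We have $Z=w_0N_\theta w_\theta$, whose law depends on $o,q$ only through $\theta$. This proves Theorem 1(a).

A dot denotes differentiation in $\phi$. The model is *stationary*: for every $\phi$, the pair $(y_\phi,\dot y_\phi)$ has the law of $(x,v)$.

**Sign changes.** Almost surely, coordinate $i$ of $y_\phi$ changes sign at exactly one angle $T_i\in(0,\pi)$. For $B=1$ and $\phi\in[0,\pi]$ other than these angles,
$$N_\phi=1-\frac2D\,\#\{i:T_i<\phi\}.\tag{2}$$
Thus $N_\phi$ is nonincreasing along the half circle. Both one-bit arguments start from this fact.

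**Standard tools.** We use two tail bounds, for $s>0$.

- *Hoeffding [4].* An average $S$ of $D$ independent $\pm1$-valued variables satisfies $\mathbb P\{|S-\mathbb ES|>s\}\le2e^{-Ds^2/2}$.
- *Lévy [5, Chapter 2].* For $D\ge3$, a $1$-Lipschitz function $F$ of a uniform unit vector in $\mathbb R^D$ satisfies $\mathbb P\{|F-\mathbb EF|>s\}\le2e^{-(D-2)s^2/2}$.

## 4 One-Bit Concentration

In this section and the next, $B=1$.

### 4.1 Numerator

We construct a random angle at which the sign agreements are independent. This angle is independent of the circle and has median $\theta$.

**Lemma 1.** *There is a constant $n\in[-1,1]$, depending on $D$ and $\theta$, such that for all $s>0$,*
$$\mathbb P\{|N_\theta-n|>s\}\le4e^{-Ds^2/2},\qquad \mathbb E(N_\theta-n)^2\le2/D.$$

*Proof.* For $\theta\in\{0,\pi\}$ the numerator is constant, so let $0<\theta<\pi$. Generate $(x,v)$ by applying Gram–Schmidt to independent standard Gaussian vectors:
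$$g=r_1x,\qquad h=r_2x+r_3v,\qquad r_1,r_3>0.$$
By rotation invariance, $(x,v)$ is uniform and independent of $(r_1,r_2,r_3)$.

Let the number $\tau$ be a median of $(r_3\cot\theta-r_2)/r_1$. The vector $h+\tau g$ is a positive multiple of $y_\Theta$, where $\Theta\in(0,\pi)$ satisfies $\cot\Theta=(r_2+\tau r_1)/r_3$. Hence $\Theta$ is independent of $(x,v)$, and each of the events $\Theta\le\theta$ and $\Theta\ge\theta$ has probability at least $1/2$. Moreover,
$$N_\Theta=\frac1D\sum_{i=1}^D\operatorname{sign}(g_i)\operatorname{sign}(h_i+\tau g_i)$$
is an average of independent signs. Set $n=\mathbb EN_\Theta$. Independence and Eq. (2) give
$$\tfrac12\,\mathbb P\{N_\theta>n+s\}\le\mathbb P\{N_\theta>n+s,\ \Theta\le\theta\}\le\mathbb P\{N_\Theta>n+s\}.$$
The event $\Theta\ge\theta$ handles the lower tail in the same way, so
$$\mathbb P\{|N_\theta-n|>s\}\le2\,\mathbb P\{|N_\Theta-n|>s\}.$$
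Hoeffding's inequality gives the first claim. Integrating against $2s\,ds$ gives the second, since $\operatorname{Var}N_\Theta\le1/D$. ∎

### 4.2 Self-Correlations

**Lemma 2.** *Let $\gamma=\gamma(x)$ and $\mu=\mathbb E\gamma$. Then $\mu^2\ge2/\pi$, $\operatorname{Var}\gamma\le(1-2/\pi)/D$, and*
$$\mathbb E\gamma^{-2}\le\frac{2D}{D+1},\qquad \mathbb E\gamma^{-4}\le M_D:=\frac{4D^2(D+5)}{(D+1)(D+2)(D+3)}\le4.$$

*Proof.* Write a standard Gaussian vector as $g=\|g\|x$, with $\|g\|$ independent of $x$. Since $\mathbb E|g_i|=\sqrt{2/\pi}$ and $\mathbb E\|g\|^2=D$,
$$\mathbb E\|x\|_1=\frac{\mathbb E\|g\|_1}{\mathbb E\|g\|}\ge\sqrt{\frac{2D}\pi},\qquad \mathbb E\|x\|_1^2=\frac{\mathbb E\|g\|_1^2}{D}=1+\frac2\pi(D-1).\tag{3}$$
These give the first two claims.

The point $p=(|x_1|,\dots,|x_D|)/\|x\|_1$ lies in the standard simplex, and $\gamma^{-2}=D\|p\|^2$. As a radial projection from the sphere, $p$ has density proportional to $\|p\|^{-D}$. This density decreases in $\|p\|$, so replacing it by the uniform density can only increase the positive moments of $\|p\|$. Under the uniform density,
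$$\mathbb Ep_1^2=\frac2{D(D+1)},\qquad \mathbb Ep_1^4=6\,\mathbb Ep_1^2p_2^2=\frac{24}{D(D+1)(D+2)(D+3)}.$$
Summing over the coordinates gives the last two claims. ∎

### 4.3 Proof of Theorem 1(c)

Put $c=n/\mu^2$ and $X=N_\theta-c\gamma_o\gamma_q$, so that $Z=c+X/(\gamma_o\gamma_q)$. Since $|n|\le1$ and $\gamma_q\le1$,
$$|X|\le|N_\theta-n|+\mu^{-2}|\gamma_o-\mu|+\mu^{-1}|\gamma_q-\mu|,\tag{4}$$
where $\mu^{-2}+\mu^{-1}\le\pi/2+\sqrt{\pi/2}<3$. We use Eq. (4) once in mean square and once in probability.

First, $\mathbb E(\gamma_o\gamma_q)^{-2}\le\mathbb E\gamma^{-4}\le4$. Cauchy–Schwarz and the two lemmas therefore give
$$|\mathbb EZ-c|\le2\sqrt{\mathbb EX^2}\le\frac{2\bigl(\sqrt2+3\sqrt{1-2/\pi}\bigr)}{\sqrt D}<\frac7{\sqrt D}.$$

Second, let $s=\epsilon_0/\sqrt{D-2}$. Apply Lemma 1 to $N_\theta$, and Lévy's inequality to the $1$-Lipschitz function $\gamma$. Except with probability $(4+2+2)e^{-\epsilon_0^2/2}$, all three deviations in Eq. (4) are at most $s$. In that case,
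$$\gamma_o\gamma_q\,|Z-\mathbb EZ|\le|X|+|\mathbb EZ-c|\le\frac{4\epsilon_0+7}{\sqrt{D-2}}.$$
This proves Eq. (1). On the same event $\gamma_o,\gamma_q\ge\sqrt{2/\pi}-s$, which gives the $O(D^{-1/2})$ form. ∎

## 5 One-Bit Monotonicity

Each sign change lowers the numerator by $2/D$. We show that, on average, these drops outweigh the drift of the denominator.

*Proof of Theorem 1(b) for $B=1$.* The function $w_\phi$ is bounded and Lipschitz, with constants depending only on $D$. For $0\le a<b\le\pi$, Eq. (2) and the product rule give
$$m(a)-m(b)=\frac2D\sum_{i=1}^D\mathbb E\bigl[w_0w_{T_i}\mathbf 1_{a<T_i<b}\bigr]-\int_a^b\mathbb E[w_0N_\phi\dot w_\phi]\,d\phi.\tag{5}$$

**Drops.** Moving the starting point along the circle shifts $T_i$ modulo $\pi$ and preserves the pair $\pm y_{T_i}$. By stationarity, $T_i$ is therefore uniform on $(0,\pi)$ and independent of this pair. Invariance under orthogonal maps fixing the $i$th coordinate axis makes $\pm y_{T_i}$ a uniform direction in the other $D-1$ coordinates. Eq. (3) in dimension $D-1$ now gives
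$$\mathbb E\gamma(y_{T_i})^2=\frac{1+\frac2\pi(D-2)}D\le\frac2\pi.$$
Thus $\mathbb Ew_{T_i}\ge\sqrt{\pi/2}$ by Jensen's inequality. Since $w_0\ge1$, the first term of Eq. (5) is at least $\sqrt{2/\pi}\,(b-a)$.

**Drift.** We have $\dot w_\phi/w_\phi=-\langle Q(y_\phi),\dot y_\phi\rangle/\gamma(y_\phi)$. Given $y_\phi$, the vector $\dot y_\phi$ is a uniform unit vector in $y_\phi^\perp$. The projection of $Q(y_\phi)$ onto that subspace has squared length $1-\gamma(y_\phi)^2$. Hence Lemma 2 gives
$$\mathbb E(\dot w_\phi/w_\phi)^2=\frac{\mathbb E\gamma^{-2}-1}{D-1}\le\frac1{D+1},\qquad \mathbb E(w_0N_\phi w_\phi)^2\le M_D.$$
Applying Cauchy–Schwarz to the integrand in Eq. (5), we obtain
$$\frac{m(a)-m(b)}{b-a}\ge\sqrt{\frac2\pi}-\sqrt{\frac{M_D}{D+1}}.\tag{6}$$
For $D\ge6$, we have $M_D/(D+1)\le4/7$. For $D=2,3,4,5$, its values are $\frac{28}{45},\frac35,\frac{96}{175},\frac{125}{252}$. All of these are below $2/\pi$. So $m$ strictly decreases in $\theta$, and hence strictly increases in $\cos\theta$. ∎

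The case of arbitrary $B$ is proved in Appendix A.

**Example 1.** For $D\ge400$, the right side of Eq. (6) exceeds $2/3$. Clip $Z$ to the range of $m$ and apply $m^{-1}$. The result is within $\frac32|Z-\mathbb EZ|$ of $\theta$, and its cosine is within the same distance of $\langle o,q\rangle$. This quantifies the accurate recovery from the mean asserted in [1].

## 6 Related Work

**Rotation-Based Quantization.** DRIVE [6], RaBitQ [2] and its multi-bit extension [3] rescale a randomly rotated code to remove its bias. Lu et al. [7] give a general analysis of such estimators with an uncompressed query. The closest work is [1], which contains the only earlier proof we know for the symmetric estimator. From it we retain the invariance argument, the Gaussian representation of $(x,v)$, concentration of $\gamma$ on the sphere, and the splitting in Eq. (4). Its intermediate $O(1/D)$ estimate of the mean is sharper than ours, but is not part of the theorem.

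**Sign Codes and Monotonicity.** Angle estimation from signs has been studied for independent hyperplanes [8], orthogonal hyperplanes [9], and recently for fast transforms [10]. Li and Li [11] prove monotonicity results for quantized Gaussian projections, where the coordinates are independent.

**Proof Techniques.** Lemma 1 adapts the factor-two comparison for monotone events in the Poisson approximation of balls and bins [12, §5.4]. The angle plays the role of the number of balls. Brascamp–Lieb inequalities on the rotation group [13] offer a less elementary way to decouple the bits. Appendix A uses spherical harmonics [14] and the classical Sonin energy argument [15, §7.31].

## 7 Conclusion

The SymRaBitQ concentration bound follows from two standard tail inequalities once the numerator is compared with its value at a suitable random angle. The same great-circle model gives strict monotonicity of the mean. Monotonicity for multi-bit codes in dimensions below $400$ is not settled here.

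## References

[1] Y. Tian, Y. Lu, L. Xiong, Y. Xu, H. Zhang, W. Zhao, X. Zhao, B. Kuang, D. Wang, J. Li, Y. Li, and L. Zhang. UBASE: An AI search engine for trillion-scale vector data management at ByteDance. arXiv:2608.30607, 2026.

[2] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *Proc. ACM Manag. Data*, 2024.

[3] J. Gao, Y. Gou, Y. Xu, Y. Yang, C. Long, and R. C.-W. Wong. Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search. *Proc. ACM Manag. Data*, 2025.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[5] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[6] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

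[7] K. Lu et al. CoSearch: Cooperative estimation across memory and SSD for graph-based vector search. arXiv:2612.24657, 2026.

[8] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[9] J. Ji, J. Li, S. Yan, B. Zhang, and Q. Tian. Super-bit locality-sensitive hashing. *NIPS*, 2012.

[10] A. J. Smola. One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730, 2026.

[11] X. Li and P. Li. Random projections with asymmetric quantization. *NeurIPS*, 2019.

[12] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[13] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011.

[14] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[15] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

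## Appendix

## A Proof of Theorem 1(b) for Arbitrary Bit Width

Fix $B\ge1$ and $D\ge400$, and put $d=D-2$.

**Quantization error.** Let $e(y)=Q(y)/\gamma(y)-y$. This vector is orthogonal to $y$ and satisfies $1+\|e\|^2=\gamma^{-2}$. Almost everywhere, it is the spherical gradient of the Lipschitz function $\psi=\log\gamma$. The codebook contains the one-bit codebook, so $\gamma$ is at least its one-bit value. Thus $\gamma^{-2}\le D$, and Lemma 2 gives $\mathbb E\|e(x)\|^2\le1$.

Given either of $y_0,y_\theta$, the conditional mean of the other is a multiple of it. The cross terms in $Z=\langle y_0+e(y_0),\,y_\theta+e(y_\theta)\rangle$ therefore have mean zero, and
$$m(\theta)=\cos\theta+H(\theta),\qquad H(\theta)=\mathbb E\langle e(y_0),e(y_\theta)\rangle.$$
The function $H$ is continuous by dominated convergence. Since $e$ is odd, $m(\pi-\theta)=-m(\theta)$, so it suffices to treat $[0,\pi/2]$.

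Put $V(\theta)=H(0)-H(\theta)$. We bound $H'$ by convexity when $V$ is large, and with the help of harmonic expansion when $V$ is small. An inequality $F''\le K$ is understood in the sense of distributions, that is, $F(\theta)-K\theta^2/2$ is concave.

### A.1 Convexity Bound

**Lemma 3.** *On $[0,\pi/2]$, the function $H$ is Lipschitz and $H''\le D^3$.*

*Proof.* Write $\psi_\phi=\psi(y_\phi)$ and $R(\theta)=\mathbb E\dot\psi_0\dot\psi_\theta$. Then $R$ is continuous and $|R|\le\mathbb E\|e(x)\|^2\le1$.

We first express $H$ through $R$. Define $\kappa$ by $\kappa(\cos\theta)=\mathbb E\psi_0\psi_\theta$. By stationarity, this even function of $\theta$ has second derivative $-R$. Hence $\kappa'(\cos\theta)\sin\theta=\int_0^\theta R$.

Let $\xi$ be a uniform unit vector orthogonal to $x$ and $v$, and write $y^t=y\cos t+\xi\sin t$. With $\rho=\cos\theta\in[0,1)$, rotation invariance gives
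$$\mathbb E\bigl[(\psi(y_0^t)-\psi_0)(\psi(y_\theta^t)-\psi_\theta)\bigr]=\kappa(\rho\cos^2t+\sin^2t)-2\kappa(\rho\cos t)+\kappa(\rho).$$
Divide by $t^2$ and let $t\to0$. By dominated convergence,
$$\mathbb E\bigl[\langle e(y_0),\xi\rangle\langle e(y_\theta),\xi\rangle\bigr]=\kappa'(\rho).$$
So the $d$ directions orthogonal to the plane of the circle contribute $d\,\kappa'(\rho)$ to $H$. The component of $e(y_\phi)$ in that plane is $\dot\psi_\phi\dot y_\phi$. Therefore
$$H(\theta)=R(\theta)\cos\theta+d\,\frac{\theta}{\sin\theta}\,\bar R(\theta),\qquad \bar R(\theta)=\int_0^1R(u\theta)\,du.\tag{7}$$

Next we bound $R''$. Along the circle, $\gamma$ is a maximum of finitely many sinusoids. On each piece, $\ddot\psi=-1-\dot\psi^2\ge-\gamma^{-2}\ge-D$, and between pieces $\dot\psi$ jumps upward. For $t>0$, the increments $\Delta_\phi=\dot\psi_{\phi+t}-\dot\psi_\phi$ are thus at least $-Dt$. They have mean zero by stationarity, so
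$$0\le\mathbb E[(\Delta_0+Dt)(\Delta_\theta+Dt)]=2R(\theta)-R(\theta+t)-R(\theta-t)+D^2t^2.$$
This says that $R''\le D^2$ on $\mathbb R$. Consequently $R(\theta\pm t)\le R(\theta)\pm tR'(\theta)+D^2t^2/2$ for almost every $\theta$. Taking $t=2/D$ gives $|R'|\le2D$.

It follows that $|\bar R|\le1$, $|\bar R'|\le D$ and $\bar R''\le D^2/3$. The function $\theta/\sin\theta$ has nonnegative Taylor coefficients. On $[0,\pi/2]$, it and its first two derivatives are therefore nonnegative and at most their endpoint values $\pi/2,\,1,\,\pi/2$, all below $2$. Eq. (7) now shows that $H$ is Lipschitz and
$$H''\le(D^2+4D+1)+d\left(\tfrac23D^2+4D+2\right)\le D^3.\qquad∎$$

### A.2 Harmonic Bound

We use the following standard facts [14, Chapters 1–2; 15, §4.7]. Let $G_k(\theta)$ be the Gegenbauer polynomial $C_k^{(d/2)}(\cos\theta)$, normalized by $G_k(0)=1$. Then $|G_k|\le1$ and
$$G_k''+d\cot\theta\,G_k'+\lambda_kG_k=0,\qquad \lambda_k=k(k+d).\tag{8}$$
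If a square-integrable function $F$ on the sphere has harmonic components $F_k$, then $\mathbb EF(y_0)F(y_\theta)=\sum_k\mathbb E[F_k(x)^2]\,G_k(\theta)$. Applied to the coordinates of the odd function $e$, this gives
$$H=\sum_{k\text{ odd}}a_kG_k,\qquad a_k\ge0,\qquad\sum_ka_k=H(0)\le1.\tag{9}$$

**Lemma 4.** *For $0<s\le\theta\le\pi/2$,*
$$H(\theta)-H(\theta-s)\le\tfrac34\,s\sin\theta+\frac{V(\theta)}{100D^6}.$$

*Proof.* Since $V=\sum_k a_k(1-G_k)$ has nonnegative terms, it suffices to show that each odd $k$ satisfies one of the following on $[0,\pi/2]$:
$$\text{(i)}\ \ G_k'(\theta)\le\tfrac34\sin\theta,\qquad\text{(ii)}\ \ G_k(\theta)-G_k(\theta-s)\le\frac{1-G_k(\theta)}{100D^6}.$$
Both $G_1=\cos\theta$ and $G_3=((D+2)\cos^3\theta-3\cos\theta)/(D-1)$ satisfy (i). Let $k\ge5$, and drop the index. Put $\alpha=\lambda/D\ge5$ and $\theta_*=\arctan\bigl(d/(2\sqrt\lambda)\bigr)$.

We show that $G$ decreases up to $\theta_*$ and is small afterward. While $G>0$, Eq. (8) shows that $r=-G'/G$ satisfies
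$$r'=r^2-d\,r\cot\theta+\lambda,\qquad r\sim\frac{\lambda\theta}{D-1}\quad(\theta\to0).$$
Thus $\alpha\tan\theta<r<\sqrt\lambda$ for small $\theta>0$. Neither inequality can fail for a first time in $(0,\theta_*)$:

- if $r=\sqrt\lambda$, then $r'=2\lambda-d\sqrt\lambda\cot\theta<0$;
- if $r=\alpha\tan\theta$, then $(r-\alpha\tan\theta)'=\alpha(\alpha-1)\tan^2\theta+\alpha>0$.

Since $r$ stays positive and bounded, $G$ is positive and decreasing on $[0,\theta_*]$. Integrating the lower bound on $r$ gives
$$G(\theta_*)\le\cos^\alpha\theta_*=\left(1+\frac{d^2}{4\lambda}\right)^{-\lambda/(2D)}=:\delta(\lambda),$$
and $\delta$ is a decreasing function of $\lambda$. By Eq. (8), the energy $G^2+G'^2/\lambda$ has derivative $-2d\cot\theta\,G'^2/\lambda\le0$. As $r(\theta_*)\le\sqrt\lambda$,
$$G^2+G'^2/\lambda\le2\delta^2\quad\text{on }[\theta_*,\pi/2].\tag{10}$$

*Case $\lambda\le d^2$.* Here $\delta\le\delta(5D)\le(20/D)^{5/2}$ and $\sin\theta_*\ge1/\sqrt5$. Before $\theta_*$ we have $G'\le0$. After it, Eq. (10) and $D\ge400$ give
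$$G'\le\sqrt{10}\,D\,(20/D)^{5/2}\sin\theta\le\frac{\sin\theta}{\sqrt2}.$$
So (i) holds.

*Case $\lambda>d^2$.* Here
$$\delta\le\delta(d^2)\le(4/5)^{(D-4)/2}\le\frac1{300D^6}.$$
The last inequality holds at $D=400$, where $(4/5)^{198}<10^{-19}$. It persists because $D^6(4/5)^{D/2}$ decreases for $D\ge400$. If $\theta\le\theta_*$, the left side of (ii) is nonpositive. Otherwise $G(\theta)\le\sqrt2\,\delta$ and $G(\theta-s)\ge-\sqrt2\,\delta$, so the left side is at most $2\sqrt2\,\delta\le3\delta\,(1-G(\theta))$. So (ii) holds. ∎

### A.3 Combining the Bounds

Let $H$ be differentiable at $\theta\in(0,\pi/2)$. By Lemma 3, for $0<s\le\theta$,
$$H'(\theta)\le\frac{H(\theta)-H(\theta-s)}s+\frac{D^3s}2.$$
If $V(\theta)\ge D^3\theta^2/2$, the choice $s=\theta$ gives $H'(\theta)\le0$. Otherwise, choose $s=\theta/(10D^3)$ and apply Lemma 4:
$$H'(\theta)\le\frac34\sin\theta+\frac\theta{20}+\frac\theta{20}\le\left(\frac34+\frac\pi{20}\right)\sin\theta<\frac{11}{12}\sin\theta.$$
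In both cases $m'(\theta)\le-\frac1{12}\sin\theta$. Since $m$ is Lipschitz, it strictly decreases on $[0,\pi/2]$, and by symmetry on $[0,\pi]$. This completes the proof of Theorem 1. ∎
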